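\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,bm}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}[section]

\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\widehat{\bm{\theta}}_n}
\newcommand{\bz}{\bm{z}_n}
\newcommand{\E}{\operatorname{E}}
\newcommand{\toP}{\xrightarrow{\mathcal P}}
\newcommand{\toD}{\xrightarrow{\mathcal D}}

\begin{document}

\title{A Single-Expansion Approach to the Asymptotics of Minimum Composite Divergence Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum composite density power divergence estimator (MCDPDE) of Ghosh, Agostinelli and Basu fits a multivariate model robustly through its low-dimensional components. Their main theorem gives existence, consistency and asymptotic normality under Cram\'er-type conditions. Like the standard proofs of such results, their proof first finds a consistent root and then derives its limit law by a second argument.

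We obtain all three conclusions, under the same assumptions, from one Taylor expansion and one comparison of function values. The objective has a local minimum within distance $n^{-2/3}$ of the minimizer of its quadratic Taylor polynomial, and any estimator this close to that explicit point has the required limit law. The proof needs no preliminary consistency result, expansion of the estimating equation, fixed point theorem or uniform law of large numbers.

We also show that the root is unique in a fixed neighborhood of the target, so the conclusion covers every consistent sequence of roots or global minimizers. As in the original proof, existence refers to a local solution. A mixture example shows that this is unavoidable: for every value of the tuning parameter, the assumptions can hold while no global minimizer exists.
\end{abstract}

\section{Introduction}
\label{SEC:intro}

Many multivariate models have a joint density that is hard to evaluate, although their low-dimensional marginal or conditional densities are simple. Composite likelihood \citep{lindsay1988} bases inference on these components, but offers no protection against outliers. The density power divergence (DPD) of \citet{basu1998} provides such protection at the cost of an integral over the whole sample space. \citet{ghosh2026} recently joined the two ideas by summing the DPDs of the components. Inference with the resulting minimum composite DPD estimator (MCDPDE) rests on their Theorem~3.1, which asserts that the estimator exists with probability tending to one, is consistent, and is asymptotically normal with a sandwich covariance matrix.

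Their proof follows the classical two-stage plan \citep{cramer1946,lehmann1983,basu2011}. The first stage expands the objective on small fixed spheres around the target, finds a root inside each sphere, and selects a root that does not depend on the radius. The second stage expands the estimating equation, evaluates it at this root, and applies a lemma on random linear systems.

Other established proofs replace the first stage by a general theorem. One may use the inverse function theorem \citep{foutz1977}, Brouwer's theorem \citep[Section~5.6]{vaart1998}, or a uniform law of large numbers together with an argmin consistency theorem \citep{newey1994}. In each case the second stage remains. A particularly economical route uses a contraction mapping \citep{yuan1998,kuchibhotla2018}. There one checks that a Newton-type map sends a ball into itself and contracts it, applies Banach's theorem, bounds the distance from the root to the target, and uses that bound to control the linearization error.

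The work closest to ours is that of \citet{hjort1993}, who obtain consistency and normality together for \emph{convex} objectives. Their Lemma~2 compares the objective at the minimizer of an approximating function with its values on a sphere around that point, and a separate convexity lemma makes the approximation uniform. Without convexity, \citet[Chapter~VII]{pollard1984} also compares with the minimizer of a quadratic, but only after assuming consistency and deriving a rate. DPD objectives are generally not convex, which suggests the following question: \emph{can the sphere argument alone prove the whole theorem?}

It can, provided that the sphere is centered as in \citet{hjort1993} and shrinks slightly faster than $n^{-1/2}$. The contributions of this paper are the following.

\begin{enumerate}
\item[(i)] We prove existence, consistency and asymptotic normality by a single comparison, for every $\beta\geq0$ and without assuming that the model is correct. Besides elementary calculus, we use only the weak law of large numbers, the central limit theorem and Slutsky's lemma.

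\item[(ii)] We identify our solution with the root chosen by \citet{ghosh2026}, and with every other consistent root or global minimizer.

\item[(iii)] We show that their assumptions do not guarantee a global minimizer for any $\beta\geq 0$. The theorem must therefore be read in the local sense in which they prove it.
\end{enumerate}

The ingredients are classical. In addition to the sources above, the view that normality comes from a nearly quadratic objective is due to Le Cam \citep[see][]{geyer2013}, and shrinking balls centered at the target are used for existence by, among others, \citet{qin1994}. What we add is a choice of ball for which the existence argument leaves nothing further to prove.

Section~\ref{SEC:method} defines the estimator and gives the example for (iii). Section~\ref{SEC:theory} states the assumptions and results, and Section~\ref{SEC:discussion} discusses the scope of the argument. Appendix~\ref{APP:mixture} contains the calculations for the example, and Appendix~\ref{APP:proofs} contains the proofs.

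\section{Estimation by the Composite DPD}
\label{SEC:method}

\subsection{Model Set-up and the Objective Function}

Let $\bm X,\bm X_1,\bm X_2,\ldots$ be independent random vectors in $\mathbb R^d$ with distribution $G$. A model indexed by $\bt\in\Theta\subseteq\mathbb R^p$ specifies marginal or conditional component densities $f_{\bt,k}$, $k=1,\ldots,K$, whose true counterparts are $g_k$. For fixed positive weights $w_k$ and a tuning parameter $\beta>0$, put
\[
V_\beta(\bm x|\bt)=\sum_{k=1}^K w_k\left[\int f_{\bt,k}^{1+\beta}
-\Big(1+\frac1\beta\Big)f_{\bt,k}^{\beta}(\bm x)+\frac1\beta\right].
\]
At $\beta=0$ we use the limiting form $V_0(\bm x|\bt)=-\sum_k w_k\log f_{\bt,k}(\bm x)$. The target $\bt_\beta^*$ is the minimizer of $\E_G[V_\beta(\bm X|\bt)]$ over $\Theta$. The empirical objective and the estimating function are
\[
H_n(\bt)=\frac{1}{n(1+\beta)}\sum_{i=1}^n V_\beta(\bm X_i|\bt),
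\qquad
\bm\psi_\beta(\bm x|\bt)=\frac{\nabla V_\beta(\bm x|\bt)}{1+\beta},
\]
where all derivatives are taken in $\bt$. With this scaling, the estimating equation reads
\begin{equation}
\nabla H_n(\bt)=\frac1n\sum_{i=1}^n\bm\psi_\beta(\bm X_i|\bt)=\bm 0 .
\label{EQ:est}
\end{equation}

\subsection{An Illustrative Example: Local and Global Minimizers}

\citet{ghosh2026} introduce the MCDPDE as a minimizer of $H_n$ over $\Theta$. In the proof of their theorem, it is the root of \eqref{EQ:est} closest to $\bt_\beta^*$. The next example shows that the distinction matters.

\begin{example}[A Gaussian Mixture]
\label{EX:mixture}
Take $d=K=w_1=1$, let $\phi$ be the standard normal density, and set
\[
f_{\bt}(x)=(1-\alpha)\phi(x)+\frac{\alpha}{\sigma}\,\phi\Big(\frac{x-\mu}{\sigma}\Big),
\qquad \bt=(\alpha,\mu,\sigma)\in(0,1)\times\mathbb R\times(0,1).
\]
Let $G$ have density $f_{\bt_0}$ with $\bt_0=(\frac12,0,\frac12)$. For every $\beta\geq0$, Assumptions~\ref{A1}--\ref{A5} below hold, yet $\inf_\Theta H_n=-\infty$ for every sample. Both facts are verified in Appendix~\ref{APP:mixture}. Hence a global minimizer never exists. At $\beta=0$ this is the unbounded mixture likelihood of \citet{kiefer1956}. For $\beta>0$, the role of the mixing weights in the boundedness of the objective was studied by \citet{fujisawa2006}.
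\qed
\end{example}

\section{Theoretical Properties}
\label{SEC:theory}

\subsection{Notation and Assumptions}

Fix $\beta\geq0$, and write
\[
\bm J=\E_G\big[\nabla\bm\psi_\beta(\bm X|\bt_\beta^*)\big],
\qquad
\bm K=\E_G\big[\bm\psi_\beta(\bm X|\bt_\beta^*)\,\bm\psi_\beta^\top(\bm X|\bt_\beta^*)\big].
\]
Norms are Euclidean, and $\bm A\succeq\lambda\bm I$ means that every eigenvalue of the symmetric matrix $\bm A$ is at least $\lambda$. The support of a density is the set where it is positive. The following conditions restate Assumptions~3.1--3.5 of \citet{ghosh2026}.

\begin{assumption}\label{A1}
For all $k$ and $\bt$, the densities $f_{\bt,k}$ and $g_k$ share one support. The component densities jointly determine $\bt$. The population objective has exactly one minimizer $\bt_\beta^*$, which is interior to $\Theta$.
\end{assumption}

\begin{assumption}\label{A2}
There is an open neighborhood $\mathcal N$ of $\bt_\beta^*$ on which every $f_{\bt,k}(\bm x)$ is of class $C^3$ in $\bt$, for almost every $\bm x$.
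\end{assumption}

\begin{assumption}\label{A3}
On $\mathcal N$, the integrals $\int f_{\bt,k}^{1+\beta}$ and $\int f_{\bt,k}^{\beta}g_k$ can be differentiated three times by differentiating their integrands.
\end{assumption}

\begin{assumption}\label{A4}
Each third-order partial derivative of $V_\beta(\bm x|\bt)$ is bounded in absolute value, for all $\bt\in\mathcal N$, by a $G$-integrable function of $\bm x$. The matrix $\bm K$ is finite.
\end{assumption}

\begin{assumption}\label{A5}
The matrix $\bm J$ is finite and positive definite.
\end{assumption}

\subsection{Asymptotic Properties}

Part (a) below is the main theorem of \citet{ghosh2026}. Part (b) shows that the conclusion does not depend on how the local solution is constructed. Both parts are proved in Appendix~\ref{APP:main}.

\begin{theorem}
\label{THM:main}
Let $\beta\geq0$, and suppose that Assumptions~\ref{A1}--\ref{A5} hold. Then there are measurable functions $\hbt$ of $\bm X_1,\ldots,\bm X_n$ with the following properties.
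\begin{enumerate}
\item[(a)] With probability tending to one, $\hbt$ is a local minimizer of $H_n$ and solves \eqref{EQ:est}. Moreover, $\hbt\toP\bt_\beta^*$ and
\[
\sqrt n\,\big(\hbt-\bt_\beta^*\big)\toD N_p\big(\bm 0,\ \bm J^{-1}\bm K\bm J^{-1}\big).
\]
\item[(b)] There is a fixed closed ball $B$ of positive radius, centered at $\bt_\beta^*$, such that with probability tending to one $\hbt$ is the only root of \eqref{EQ:est} in $B$ and the only minimizer of $H_n$ over $B$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Other choices of the estimator]
\label{COR:other}
Under the same assumptions, each of the following equals $\hbt$ with probability tending to one, and so is consistent with the limit law in Theorem~\ref{THM:main}:
\begin{enumerate}
\item[(i)] the root of \eqref{EQ:est} closest to $\bt_\beta^*$;
\item[(ii)] any sequence of roots of \eqref{EQ:est}, or of global minimizers of $H_n$, that lies in $B$ with probability tending to one.
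\end{enumerate}
In particular, (ii) includes every consistent sequence of either kind.
\end{corollary}

\begin{remark}[Choice of the ball]
The quadratic Taylor polynomial of $H_n$ at $\bt_\beta^*$ has an explicit minimizer $\bz$, which has the required limit law. Consider a ball of radius $\delta_n=o(n^{-1/2})$ around $\bz$. Any estimator in this ball shares that law. From the center to the boundary the quadratic rises by an amount of order $\delta_n^2$, whereas the Taylor remainder is $O_P(n^{-3/2})$. The ball therefore contains a local minimizer if
\[
n^{-3/4}\ll\delta_n\ll n^{-1/2}.
\]
We take $\delta_n=n^{-2/3}$.
\qed
\end{remark}

\section{Discussion}
\label{SEC:discussion}

We have shown that the first stage of the classical proof, carried out on a different sphere, makes the second stage unnecessary. Nothing is imported to replace the omitted steps. The only existence principle we use is that a continuous function attains its minimum on a closed ball, and we never have to estimate the error of an implicitly defined root, because the radius of the ball already bounds it. In contrast to \citet{hjort1993}, part (a) uses neither convexity nor a lemma passing from pointwise to uniform convergence. Convexity enters only locally, in the standard argument for the additional uniqueness statement (b).

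The argument has two limitations. First, it needs an objective function and a positive definite $\bm J$. Both are available here, but fixed point methods also handle estimating functions that are not gradients. Second, the bound $\|\hbt-\bz\|\leq n^{-2/3}$ is not sharp; Theorem~2.2 of \citet{kuchibhotla2018} gives order $n^{-1}$ for the same difference. Neither limitation affects Theorem~\ref{THM:main}.

Finally, Example~\ref{EX:mixture} shows that any result on global minimizers needs a further hypothesis on the model away from $\bt_\beta^*$. By Corollary~\ref{COR:other}, such a hypothesis only has to place a global minimizer in the fixed ball $B$ with probability tending to one.

\appendix

\section{Technical Details for the Mixture Model}
\label{APP:mixture}

This appendix verifies Example~\ref{EX:mixture}. It is not used in the proof of Theorem~\ref{THM:main}.

\subsection{Verification of the Assumptions}

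Every $f_{\bt}$ is positive on $\mathbb R$ and smooth in $\bt$. Since $\sigma<1$, the ratio $q_{\bt}(x)=f_{\bt}(x)/\phi(x)$ tends to $1-\alpha$ as $x\to\infty$. Thus $f_{\bt}$ determines $\alpha$, and then $(\mu,\sigma)$. Up to an additive constant, $\E_G[V_\beta(X|\bt)]$ is the DPD between $f_{\bt_0}$ and $f_{\bt}$, or the Kullback--Leibler divergence when $\beta=0$. This divergence is nonnegative and vanishes only if the two densities agree almost everywhere \citep{basu1998}. Hence $\bt_\beta^*=\bt_0$, and Assumptions~\ref{A1} and~\ref{A2} hold.

On a compact ball in $\Theta$ around $\bt_0$, the scale $\sigma$ stays away from $0$ and $1$. There $q_{\bt}(x)$ and its $\bt$-derivatives up to order three are bounded uniformly in $x$, and $q_{\bt}\geq1-\alpha$ is bounded away from zero. Consequently, the derivatives of orders one to three of $\log f_{\bt}$ are bounded, and those of $f_{\bt}^a=\phi^a q_{\bt}^a$ are bounded by a multiple of $\phi^a$ for each $a>0$. Assumption~\ref{A3} follows by dominated convergence, and Assumption~\ref{A4} holds with constant envelopes.

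Differentiating $\bm\psi_\beta$ and taking expectations under $f_{\bt_0}$ gives $\bm J=\int\bm u\bm u^\top f_{\bt_0}^{1+\beta}$, where $\bm u=\nabla f_{\bt_0}/f_{\bt_0}$. With $h(x)=2\phi(2x)$, the entries of $\nabla f_{\bt_0}$ are
\[
h-\phi,\qquad 2xh,\qquad (4x^2-1)h .
\]
They are linearly independent because $\phi/h$ is not a polynomial. This proves Assumption~\ref{A5}.

\subsection{Unboundedness of the Objective}

Given any sample $x_1,\ldots,x_n$, fix $\mu=x_1$ and $0<\alpha<2^{-\beta}/n$, and let $\sigma\downarrow0$. The second summand of $f_{\bt}$ has integral $\alpha$ and maximum $t=\alpha/(\sigma\sqrt{2\pi})$. Thus $f_{\bt}(x_1)\geq t\to\infty$.

If $\beta=0$, then $H_n(\bt)\to-\infty$, because $f_{\bt}(x_i)\geq(1-\alpha)\phi(x_i)$ for the other observations. If $\beta>0$, the inequality $(a+b)^{1+\beta}\leq2^\beta(a^{1+\beta}+b^{1+\beta})$ gives $\int f_{\bt}^{1+\beta}\leq2^\beta(1+\alpha t^\beta)$. Therefore
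\[
(1+\beta)H_n(\bt)\leq 2^\beta+\frac1\beta-\Big(\frac1n-2^\beta\alpha\Big)t^\beta\longrightarrow-\infty .
\]

\section{Proofs of the Results}
\label{APP:proofs}

\subsection{Proof of Theorem \ref{THM:main}}
\label{APP:main}

Translate the parameter so that $\bt_\beta^*=\bm0$, and shrink $\mathcal N$ to a ball around $\bm 0$. By Assumptions~\ref{A1}--\ref{A3}, $H_n$ is almost surely three times differentiable on $\mathcal N$. Let $M$ be the sum of the $p^3$ envelopes in Assumption~\ref{A4}, and consider the three sample means
\[
\bm S_n=\nabla H_n(\bm0),\qquad \bm J_n=\nabla^2H_n(\bm0),\qquad M_n=\frac1n\sum_{i=1}^nM(\bm X_i).
\]
They are integrable by Assumptions~\ref{A4} and~\ref{A5}. On $\mathcal N$, every third derivative of $H_n$ along unit vectors is at most $M_n$ in absolute value.

\paragraph{Part (a).}
Taylor's theorem gives, for $\bt\in\mathcal N$,
\begin{equation}
H_n(\bt)-H_n(\bm0)=\bm S_n^\top\bt+\tfrac12\bt^\top\bm J_n\bt+R_n(\bt),
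\qquad |R_n(\bt)|\leq\tfrac16M_n\|\bt\|^3 .
\label{EQ:taylor}
\end{equation}
The left side has nonnegative expectation by Assumption~\ref{A1}. The right side has expectation $\E[\bm S_n]^\top\bt+O(\|\bt\|^2)$ as $\bt\to\bm0$. Hence $\E[\bm S_n]=\bm0$, and the central limit theorem and the law of large numbers give
\[
\sqrt n\,\bm S_n\toD N_p(\bm0,\bm K),\qquad \bm J_n\toP\bm J,\qquad M_n\toP\E_G[M].
\]
Put $\bz=-\bm J_n^{-1}\bm S_n$, with $\bz=\bm0$ if $\bm J_n$ is singular. By Slutsky's lemma,
\begin{equation}
\sqrt n\,\bz\toD N_p\big(\bm0,\ \bm J^{-1}\bm K\bm J^{-1}\big).
\label{EQ:z}
\end{equation}

Let $B_n$ be the closed ball with center $\bz$ and radius $n^{-2/3}$. Its points have norm at most $\rho_n=\|\bz\|+n^{-2/3}=O_P(n^{-1/2})$. Fix $m>\E_G[M]$, and fix $\lambda>0$ smaller than the least eigenvalue of $\bm J$. With probability tending to one, we have $\bm J_n\succeq\lambda\bm I$, $M_n\leq m$ and $B_n\subset\mathcal N$. In that case, completing the square in \eqref{EQ:taylor} shows that every $\bt$ on the boundary of $B_n$ satisfies
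\begin{equation}
\begin{aligned}
H_n(\bt)-H_n(\bz)
&=\tfrac12(\bt-\bz)^\top\bm J_n(\bt-\bz)+R_n(\bt)-R_n(\bz)\\
&\geq\tfrac12\lambda\,n^{-4/3}-\tfrac13m\,\rho_n^3 .
\end{aligned}
\label{EQ:compare}
\end{equation}
Since $\rho_n^3=O_P(n^{-3/2})$, this lower bound is positive with probability tending to one. The minimum of $H_n$ over $B_n$ is then attained at an interior point $\hbt$, which is a local minimizer and solves \eqref{EQ:est}. Because $\sqrt n\,\|\hbt-\bz\|\leq n^{-1/6}$, the limit \eqref{EQ:z} holds with $\hbt$ in place of $\bz$. In particular, $\hbt\toP\bm0$.

\paragraph{Part (b).}
Let $B\subset\mathcal N$ be a closed ball around $\bm0$ of fixed radius $r\in(0,\lambda/m)$. Let $\Omega_n$ be the event that $\bm J_n\succeq\lambda\bm I$, $M_n\leq m$, $\rho_n<r$, and the lower bound in \eqref{EQ:compare} is positive. Then $P(\Omega_n)\to1$. On $\Omega_n$ we have $\hbt\in B$, and the mean value theorem gives
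\[
\nabla^2H_n(\bt)\succeq(\lambda-mr)\bm I\qquad\text{for all }\bt\in B .
\]
So $H_n$ is strictly convex on $B$. Its stationary point $\hbt$ is therefore its only stationary point and its only minimizer in $B$.

To define $\hbt$ everywhere, set $\hbt=\bm0$ outside $\Omega_n$; this does not affect the limits in (a). The resulting function is measurable. Indeed, on $\Omega_n$ it lies in a nonempty closed set $C\subseteq B$ exactly when $\inf_CH_n=\inf_BH_n$, and both infima can be taken over countable dense subsets.
\qed

\subsection{Proof of Corollary \ref{COR:other}}

On $\Omega_n$, every root other than $\hbt$ lies outside $B$, so $\hbt$ is the root closest to $\bt_\beta^*$. This proves (i). A global minimizer that lies in $B$ also minimizes $H_n$ over $B$, so both cases of (ii) follow from Theorem~\ref{THM:main}(b).
\qed

\end{document}
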